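# GRAPH MINORS AND THE CONDITIONING OF FIXED FORMULATIONS IN INTERIOR-POINT METHODS FOR NETWORK FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton equations of an interior-point method can be written in many ways, and Greif, Moulding and Orban showed that the choice strongly affects conditioning. We ask how much a better choice can achieve on degenerate problems. We consider all *fixed formulations*: matrices of any size, obtained by arbitrary preprocessing of the constraint matrix, in which each ratio $z_i/x_i$ or its reciprocal enters through a single rank-one term. The best diagonal scaling is allowed at every iterate. For linear flow problems on connected networks with $n$ arcs and no loops or bridges, we show that a symmetric fixed formulation with uniformly bounded condition number exists if and only if the network is series-parallel. Every planar network has a nonsymmetric one with condition number below $6n$. If the complete graph on six nodes is a minor, then for every fixed formulation there are supplies and costs for which the condition number grows at least like $1/\mu$ along a possibly infeasible central path, where $\mu$ is the duality measure. This order is sharp.

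**Keywords.** primal-dual interior-point methods, condition number, degeneracy, diagonal scaling, network flows, graph minors

## 1. Introduction

Given $J\in\mathbb R^{m\times n}$ of full row rank, consider the pair of linear programs (LPs)

$$\min_x\ c^Tx\quad\text{subject to}\quad Jx=b,\ x\ge0,\tag{1.1a}$$

$$\max_{y,z}\ b^Ty\quad\text{subject to}\quad J^Ty+z=c,\ z\ge0.\tag{1.1b}$$

A primal-dual interior-point method may compute its steps from the Schur complement $K_1$, the saddle-point matrix $K_2$, or the unreduced matrix $K_3$. Working with convex quadratic programs, Greif, Moulding and Orban (2014) estimate the condition numbers of the first two as $O(1/\mu^2)$. They show that $K_3$ has a nonsingular limit under strict complementarity and nondegeneracy. Without nondegeneracy the limit is singular, and they turn to regularization, which changes the step.

We ask whether some other formulation is well conditioned with neither nondegeneracy nor regularization. The three matrices above consist of constant blocks and one occurrence of a diagonal matrix that depends on the iterate. We retain only this feature. The constant blocks may have any size and may depend on $J$ in any way, but not on $b$ or $c$. Rows and columns may be rescaled optimally at each iteration.

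For network flow problems, where degeneracy is common, we obtain the following answer.

| Network (connected, no loops or bridges) | Best symmetric fixed formulation | Best fixed formulation |
|---|---|---|
| no $\mathcal K_4$ minor (series-parallel) | below $18n$ | below $6n$ |
| planar, with a $\mathcal K_4$ minor | order $1/\mu$ | below $6n$ |
| with a $\mathcal K_6$ minor | order $1/\mu$ | order $1/\mu$ |

Here $\mathcal K_t$ is the complete graph on $t$ nodes. The bounds in terms of $n$ hold at every iterate. The entries $1/\mu$ are worst-case orders along possibly infeasible central paths. In the lower bounds, the data $(b,c)$ and the constant depend on the formulation.

Thus a constraint matrix with five rows and fifteen columns already prevents every fixed formulation from extending the bounded conditioning of $K_3$ to all degenerate problems. On planar networks the extension is possible, but in general only without symmetry.

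In §2 we define the class of formulations and review earlier work. In §3 we derive a criterion for ill conditioning, which we apply to symmetric formulations in §4 and to general ones in §5. In §6 we discuss feasible central paths and other formulations, and §7 lists the questions left open.

## 2. Background and Preliminaries

### 2.1. Primal-Dual Interior-Point Methods

At an iterate $(x,z)>0$, let $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $D=X^{-1}Z$. Feasibility residuals can be removed from the Newton equations by subtracting particular solutions. What remains is

$$J\Delta x=0,\qquad J^T\Delta y+\Delta z=0,\qquad Z\Delta x+X\Delta z=h.\tag{2.1}$$

Let $\mathcal N=\operatorname{Null}(J)$. For a subspace $\mathcal V$ with basis matrix $V$ and a positive diagonal $W$, put $\Pi(\mathcal V,W)=V(V^TWV)^{-1}V^T$. The solution of (2.1) is

$$\Delta x=PX^{-1}h,\quad \Delta z=QZ^{-1}h,\qquad P=\Pi(\mathcal N,D),\quad Q=\Pi(\mathcal N^\perp,D^{-1}).\tag{2.2}$$

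**Definition 2.1 (Path).** *Let $\mathcal I\subseteq\{1,\dots,n\}$ have complement $\mathcal A$, and let $\omega\in\mathbb R^n$ be positive. A path of type $(\mathcal I,\omega)$ is a family of iterates with $x_iz_i=\mu$ for all $i$ such that, as $\mu\to0$,*

$$x_i\to\omega_i\quad(i\in\mathcal I),\qquad z_i\to\omega_i\quad(i\in\mathcal A).$$

The central path of a strictly feasible pair (1.1) has this form. Conversely, given $(\mathcal I,\omega)$, set

$$\bar x=(\omega_{\mathcal I},0),\qquad \bar z=(0,\omega_{\mathcal A}),\qquad b=J\bar x,\qquad c=\bar z.\tag{2.3}$$

Then $(\bar x,0,\bar z)$ is a strictly complementary solution of (1.1). The path with $x_{\mathcal I}=\omega_{\mathcal I}$, $z_{\mathcal A}=\omega_{\mathcal A}$ and $y=0$ has residuals proportional to $\mu$, so it is an infeasible central path of this LP.

### 2.2. Fixed Formulations

Each complementarity equation may be divided by $x_i$ or by $z_i$. For an index set $\mathcal P$, let

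$$(\phi_i,\xi_i,\eta_i,g_i)=\begin{cases}(z_i/x_i,\ \Delta x_i,\ \Delta z_i,\ h_i/x_i),& i\in\mathcal P,\\ (x_i/z_i,\ \Delta z_i,\ \Delta x_i,\ h_i/z_i),& i\notin\mathcal P.\end{cases}$$

With $\Phi=\operatorname{diag}(\phi)$, the last equation of (2.1) reads $\Phi\xi+\eta=g$. In particular, $\xi$ determines the step.

**Definition 2.2 (Fixed formulation).** *A fixed formulation of order $\nu$ consists of a set $\mathcal P$ and constant matrices $M_0\in\mathbb R^{\nu\times\nu}$, $B\in\mathbb R^{\nu\times n}$ and $C\in\mathbb R^{n\times\nu}$ such that, at every iterate,*

$$M=M_0+B\Phi C$$

*is nonsingular and the solution of (2.1) satisfies $\xi=CM^{-1}Bg$ for every $h$. The formulation is symmetric if $M$ is symmetric at every iterate.*

With $\kappa$ denoting the spectral condition number, we measure conditioning by

$$\kappa^*(M)=\inf\{\kappa(S_1MS_2)\ :\ S_1,S_2\text{ positive diagonal}\}.$$

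The matrices

$$K_1=JD^{-1}J^T,\qquad K_2=\begin{bmatrix}D&J^T\\J&0\end{bmatrix},\qquad \begin{bmatrix}0&J^T&-I\\J&0&0\\-I&0&-D^{-1}\end{bmatrix}$$

are symmetric fixed formulations. Both $K_3$ and its symmetrization $\hat K_3$ are diagonal scalings of the third. If $N$ is a basis matrix of $\mathcal N$, then $N^TDN$ and $[\,DN\ \ {-J^T}\,]$ are also fixed formulations. The class is closed under multiplication by constant nonsingular matrices on either side, and it allows any number of auxiliary variables and equations.

The order $1/\mu$ is always attainable, by the scaling of Björck (1967).

**Lemma 2.3.** *On every path, $\kappa^*(K_2)=O(1/\mu)$.*

*Proof.* Let $A=JD^{-1/2}$ have singular values $\sigma_1\ge\dots\ge\sigma_m$. A diagonal scaling turns $K_2$ into $\left[\begin{smallmatrix}\sigma_mI&A^T\\A&0\end{smallmatrix}\right]$, whose eigenvalues are among $\sigma_m$ and $\frac12\big(\sigma_m\pm\sqrt{\sigma_m^2+4\sigma_i^2}\big)$. Hence $\kappa^*(K_2)\le3\kappa(A)\le3\kappa(J)\kappa(D)^{1/2}=O(1/\mu)$. □

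### 2.3. Related Work

Morini, Simoncini and Tani (2016) sharpen the eigenvalue bounds for the unreduced matrix. Ghannad, Orban and Saunders (2022) obtain bounded conditioning at the size of $K_2$, under assumptions that include strict complementarity. Their matrix $K_{2.5}$ is a diagonal scaling of the saddle-point matrix. Gonzalez-Lima, Wei and Wolkowicz (2009) use a nonsymmetric system built from a fixed null-space basis, under nondegeneracy. More recently, Wu, Yang and Terlaky (2024) reach $O(1/\mu)$ by estimating the optimal partition, and Arrizabalaga and Manchester (2026) keep eigenvalues from diverging by a change of variables.

Bounds independent of the iterate are known when a basis of $J$ is chosen anew for each $D$; see Vavasis (1994) and Monteiro, O'Neal and Tsuchiya (2004). Up to transposition and scaling, our planar formulation has the shape used by Vavasis and by Gonzalez-Lima et al. The new point is that one basis serves all iterates. To our knowledge, no lower bound for the whole class of Definition 2.2 has been published.

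Several combinatorial ideas are borrowed. The distinction between structural singularity and numerical cancellation is developed by Murota (2000). The role of $\mathcal K_4$ was suggested by the fact that a graphic matroid is a gammoid exactly when the graph has no $\mathcal K_4$ minor (Oxley, 2011). Lemma 3.3 is a double counting in the manner of Tellegen (1952). The planar construction rests on Temperley's correspondence between trees and matchings (Kenyon, Propp and Wilson, 2000), which also underlies the spanning tree model of Williams (2002).

### 2.4. Notation and Further Definitions

The following assumption holds from now on.

**Assumption 2.1 (Network).** *$J$ is the node-arc incidence matrix of a directed graph $G$, with the row of one root node deleted. The underlying undirected graph is connected and has no loops or bridges. Parallel arcs are allowed.*

Cycles, minors and planarity refer to the undirected graph. Elements of $\mathcal N$ are *circulations*, and we identify a cycle with its signed incidence vector $\gamma\in\mathcal N$. The *cut* of a node set is the vector $\beta\in\mathcal N^\perp$ equal to $1$ on leaving arcs, $-1$ on entering arcs, and $0$ elsewhere. It is a *bond* if the set and its complement are nonempty and connected. A circulation supported in a cycle is a multiple of that cycle. Likewise, a vector of $\mathcal N^\perp$ supported in a bond is a multiple of that bond.

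Since $G$ is connected, it has a $\mathcal K_t$ minor exactly when its nodes can be partitioned into connected, pairwise adjacent sets $U_1,\dots,U_t$. Given such sets, we *select* a spanning tree in each and one arc between each two. A circulation on the selected arcs is determined by its values on the arcs between the sets. Let $\gamma_{abc}$ be the cycle of selected arcs that visits $U_a,U_b,U_c$ in this order. Then

$$\gamma_{bcd}-\gamma_{acd}+\gamma_{abd}-\gamma_{abc}=0.\tag{2.4}$$

Absolute values and inequalities between matrices are entrywise, and $\varrho$ is the spectral radius. A matrix is *sign-nonsingular* if every matrix with its sign pattern is nonsingular.

**Lemma 2.4 (Bauer (1963); Rump (1999)).** *Let $M\in\mathbb R^{\nu\times\nu}$ and $\epsilon>0$. If $M+E$ is nonsingular for every real $E$ with $|E|\le\epsilon|M|$, then*

$$\kappa^*(M)\le\varrho(|M^{-1}||M|)\le(3+2\sqrt2)\,\nu/\epsilon.$$

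*In particular, $\kappa^*(M)<6\nu$ if $M$ is sign-nonsingular.*

The second inequality is Rump's. The first follows from the fact that diagonal similarities bring the spectral norm of a nonnegative matrix arbitrarily close to its spectral radius, applied to $\left[\begin{smallmatrix}0&|M|\\|M^{-1}|&0\end{smallmatrix}\right]$.

We write $\mathcal V[\mathcal S]$ for the space of vectors in $\mathcal V$ that are supported in $\mathcal S$.

**Lemma 2.5.** *Fix a subspace $\mathcal V$, and let $W$ be positive diagonal.*

1. *The norm of $\Pi(\mathcal V,W)W$ is bounded independently of $W$.*
2. *Let $W_0$ be positive diagonal. If $W_{ii}\to (W_0)_{ii}$ for $i\in\mathcal S$ and $W_{ii}\to\infty$ otherwise, then $\Pi(\mathcal V,W)\to\Pi(\mathcal V[\mathcal S],W_0)$.*

*Proof.* Part 1 is the boundedness of scaled projections (Stewart, 1989). For part 2, let $u=\Pi(\mathcal V,W)g$. Since $u^TWu=g^Tu$, the vector $u$ stays bounded and its components outside $\mathcal S$ tend to zero. Every limit point $\bar u$ lies in $\mathcal V[\mathcal S]$ and satisfies $v^TW_0\bar u=v^Tg$ for all $v\in\mathcal V[\mathcal S]$. This determines $\bar u$. □

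## 3. Analysis of an Arbitrary Fixed Formulation

We first undo the eliminations in a fixed formulation. We then show that a condition on the sparsity pattern of the resulting matrix forces ill conditioning.

### 3.1. The Unreduced Matrix

Define the constant matrix $F$ and the square matrix $\widetilde M$ by

$$F\begin{bmatrix}w\\\Delta x\\\Delta z\end{bmatrix}=\begin{bmatrix}M_0w-B\eta\\Cw-\xi\end{bmatrix},\qquad \widetilde M=\begin{bmatrix}F\\ [\,0\ \ Z\ \ X\,]\end{bmatrix},$$

where $(\xi,\eta)$ is the rearrangement of $(\Delta x,\Delta z)$ from §2.2. The equation $\widetilde Mv=(0,h)$ is equivalent to $Mw=Bg$, $\xi=Cw$ and $\eta=g-\Phi\xi$. Hence $\widetilde M$ is nonsingular, $F$ has full row rank, and $\operatorname{Null}(F)$ projects bijectively onto $\mathcal N\times\mathcal N^\perp$.

There are therefore constant matrices $R_1,R_2$ such that, for all $\gamma\in\mathcal N$ and $\beta\in\mathcal N^\perp$,

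$$R_1\gamma=(*,\gamma,0),\qquad R_2\beta=(*,0,\beta),\qquad FR_1\gamma=FR_2\beta=0.\tag{3.1}$$

Let $F^+$ be a right inverse of $F$, and let $L_1^T$ and $L_2^T$ be its block rows for $\Delta x$ and $\Delta z$. The vectors $(0,\beta,0)$ and $(0,0,\gamma)$ are orthogonal to $\operatorname{Null}(F)$, so they lie in the range of $F^T$. Multiplying by $(F^+)^T$ identifies their preimages:

$$F^TL_1\beta=(0,\beta,0),\qquad F^TL_2\gamma=(0,0,\gamma).\tag{3.2}$$

**Definition 3.1 (Critical pair).** *A pair $(\gamma,\beta)\in\mathcal N\times\mathcal N^\perp$ is primal-sensitive if $|L_1\beta|^T|F||R_1\gamma|>0$, and dual-sensitive if $|L_2\gamma|^T|F||R_2\beta|>0$. It is critical if $\gamma$ is a cycle, $\beta$ is a bond, their supports are disjoint, and the pair is sensitive in both senses.*

Informally, primal sensitivity means that a relative error in one entry of $F$ makes the circulation $\gamma$ leak across the cut $\beta$ to first order.

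### 3.2. A Criterion for Ill Conditioning

**Theorem 3.2.** *Suppose a fixed formulation has a critical pair $(\gamma,\beta)$. Let $\mathcal I$ contain the support of $\gamma$ and avoid that of $\beta$. For almost every $\omega>0$, we have $\kappa^*(M)=\Omega(1/\mu)$ on every path of type $(\mathcal I,\omega)$.*

*Proof.* We make $M$ singular by relative changes of size $O(\mu)$ in its entries.

*The leading part of the inverse.* Let $Y=\widetilde M^{-1}\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$, so that $FY=I$ and $[\,0\ Z\ X\,]Y=0$. By (2.2) and (3.1),

$$Y=F^+-R_1P(DL_1^T+L_2^T)-R_2Q(L_1^T+D^{-1}L_2^T).$$

Put $W=\operatorname{diag}(\omega)^{-2}$. By Lemma 2.5, the matrices $PD$ and $QD^{-1}$ are bounded, and

$$\mu P\to P_0:=\Pi(\mathcal N[\mathcal I],W),\qquad \mu Q\to Q_0:=\Pi(\mathcal N^\perp[\mathcal A],W).$$

Thus $\mu Y\to Y_0:=-R_1P_0L_2^T-R_2Q_0L_1^T$.

*A perturbation of $F$.* On the space of matrices $E$ that vanish wherever $F$ does, consider the linear forms

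$$s_1=(L_1\beta)^TER_1\gamma,\qquad s_2=(L_2\gamma)^TER_2\beta.$$

Neither is identically zero, because the pair is critical. Fix a real $E$ with $|E|\le|F|$ and $s_1s_2\ne0$, and define the rational function $\psi(\omega)=\operatorname{trace}\big((Y_0E)^2\big)$.

Let $\omega_i\to0$ for all $i$ outside the supports of $\gamma$ and $\beta$. Lemma 2.5 gives $P_0\to p\gamma\gamma^T$ and $Q_0\to q\beta\beta^T$, where $p=1/\gamma^TW\gamma$ and $q=1/\beta^TW\beta$. Then $\psi$ tends to

$$p^2\big((L_2\gamma)^TER_1\gamma\big)^2+2pq\,s_1s_2+q^2\big((L_1\beta)^TER_2\beta\big)^2.\tag{3.3}$$

This is a nonzero polynomial in $p$ and $q$, which can take any positive values. Hence almost every $\omega$ satisfies

$$\psi(\omega)\ne0.\tag{3.4}$$

For such $\omega$, the matrix $Y_0E$ has a nonzero eigenvalue. Therefore $YE$ has a possibly complex eigenvalue $\lambda$ with $|\lambda|=\Omega(1/\mu)$. With $t=-1/\lambda$, replacing $F$ by $F+tE$ turns $\widetilde M$ into the singular matrix $\widetilde M(I+tYE)$.

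*A perturbation of $M$.* The matrix $F+tE$ has the form of $F$, with $M_0,B,C,I$ replaced by matrices $M_0',B',C',I'$ whose entries have relative errors at most $|t|=O(\mu)$. Eliminating $\xi$ and $\eta$ shows that $M'=M_0'+B'\Phi(I')^{-1}C'$ is singular, and

$$|M'-M|\le O(\mu)\,\big(|M_0|+|B|\Phi|C|\big).$$

Along the path, $\phi_i=(1+o(1))(\mu/\omega_i^2)^{e_i}$ with $e_i=\pm1$. Almost every $\omega$ has the following property for all $j,k$ and $e=\pm1$:

$$\sum_{i:\,e_i=e}B_{ji}C_{ik}\,\omega_i^{-2e}=0\quad\text{only if every term of the sum is zero.}\tag{3.5}$$

Under (3.5), the terms of leading order in an entry of $M$ do not cancel. Thus $|M_0|+|B|\Phi|C|\le O(1)|M|$, and $|M'-M|\le O(\mu)|M|$ for small $\mu$.

This entrywise bound is invariant under diagonal scaling. Since $M'$ is singular and $\||A|\|\le\sqrt\nu\|A\|$ for $A$ of order $\nu$,

$$1\le\|(S_1MS_2)^{-1}\|\,\|S_1(M'-M)S_2\|\le O(\mu)\sqrt\nu\,\kappa(S_1MS_2),$$

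uniformly in $S_1$ and $S_2$. □

### 3.3. Four Circulations and Four Cuts

The next lemma is the obstruction behind all our lower bounds. It holds regardless of the order of the formulation.

**Lemma 3.3.** *Let $V_1,\dots,V_4$ partition the nodes, with cuts $\beta_1,\dots,\beta_4$. Let $\gamma_1,\dots,\gamma_4$ be circulations with sum zero such that $\gamma_k$ and $\beta_k$ have disjoint supports for each $k$. Suppose the net flow $\tau$ of $\gamma_3$ from $V_1$ to $V_2$ is nonzero. Then, in any fixed formulation, some pair $(\gamma_k,\beta_k)$ is primal-sensitive and some pair $(\gamma_l,\beta_l)$ is dual-sensitive.*

*Proof.* We use one observation three times. Suppose $a,b\in\mathbb R^4$ each have sum zero, $a_kb_k=0$ for all $k$, and $a_1b_3\ne0$. Then

$$a_4=0\iff b_2=0.\tag{3.6}$$

Indeed, $a_3=b_1=0$. If $a_4=0$, then $a_2=-a_1\ne0$, so $b_2=0$. If $b_2=0$, then $b_4=-b_3\neq0$, so $a_4=0$.

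The four cuts sum to zero. Applying (3.6) to $a_k=(\beta_k)_e$ and $b_k=(\gamma_k)_e$ for each arc $e$ gives

$$\tau=\sum_{e:\,(\beta_4)_e=0}(\beta_1)_e(\gamma_3)_e=\sum_{e:\,(\gamma_2)_e=0}(\beta_1)_e(\gamma_3)_e.\tag{3.7}$$

The first equality holds because $\gamma_3$ vanishes on the arcs between $V_1$ and $V_3$.

Suppose no pair is primal-sensitive. Whenever $F_{ij}\ne0$, the numbers $a_k=(L_1\beta_k)_i$ and $b_k=(R_1\gamma_k)_j$ satisfy $a_kb_k=0$, and each family has sum zero by linearity. By (3.6), the terms

$$(L_1\beta_1)_i\,F_{ij}\,(R_1\gamma_3)_j$$

have the same sum over all $(i,j)$ with $(L_1\beta_4)_i=0$ as over all $(i,j)$ with $(R_1\gamma_2)_j=0$. The first sum runs over whole rows of $F$, and is zero by (3.1). The second runs over whole columns, and equals $\tau$ by (3.2) and the last sum in (3.7). This is a contradiction.

Suppose no pair is dual-sensitive. Take $a_k=(R_2\beta_k)_j$ and $b_k=(L_2\gamma_k)_i$, and consider the terms $(L_2\gamma_3)_iF_{ij}(R_2\beta_1)_j$. Their sum over the rows with $(L_2\gamma_2)_i=0$ is zero. Their sum over the columns with $(R_2\beta_4)_j=0$ is the first sum in (3.7). By (3.6) the two agree, and again $\tau=0$. □

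## 4. Analysis of the Symmetric Formulations

### 4.1. Networks with a $\mathcal K_4$ Minor

Lemma 3.3 may produce two different pairs. Symmetry makes the two kinds of sensitivity coincide.

**Lemma 4.1.** *In a symmetric fixed formulation, a cycle $\gamma$ and a bond $\beta$ with disjoint supports form a primal-sensitive pair if and only if they form a dual-sensitive pair.*

*Proof.* Let $b_i$ be column $i$ of $B$ and let $c_i^T$ be row $i$ of $C$. Since the $\phi_i$ vary independently, $M_0$ and each $b_ic_i^T$ are symmetric. By (2.2), $c_i^TM^{-1}b_i$ equals $P_{ii}$ or $Q_{ii}$. Both are positive, because arc $i$ is neither a bridge nor a loop. Hence $B=C^T\Sigma$ for a nonsingular diagonal $\Sigma$.

For $v=(w,\Delta x,\Delta z)\in\operatorname{Null}(F)$, put $\hat v=(w,-\Sigma\eta)$. Multiplying out gives

$$F^T\hat v=(0,\Lambda\Delta z,-\Lambda\Delta x),$$

where $\Lambda$ is diagonal, with $\Lambda_{ii}=\Sigma_{ii}$ on $\mathcal P$ and $\Lambda_{ii}=-\Sigma_{ii}$ elsewhere. This vector is orthogonal to $\operatorname{Null}(F)$. Taking $v=R_1\gamma$ shows that $\Lambda\gamma\in\mathcal N$, so $\Lambda\gamma$ is a nonzero multiple of the cycle $\gamma$. By (3.2), $\widehat{R_1\gamma}$ is a nonzero multiple of $L_2\gamma$. In the same way, $\widehat{R_2\beta}$ is a nonzero multiple of $L_1\beta$.

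For $v,v'\in\operatorname{Null}(F)$ we have

$$|\hat v|^T|F||v'|=|w|^T|M_0||w'|+|w|^T|B||\eta'|+|w'|^T|B||\eta|+|\Sigma\eta|^T|\xi'|.$$

If $v$ and $v'$ are $R_1\gamma$ and $R_2\beta$ in either order, the last term vanishes because the supports are disjoint. The rest of the sum is symmetric in $v$ and $v'$. □

**Theorem 4.2.** *If $G$ has a $\mathcal K_4$ minor, every symmetric fixed formulation has a critical pair. Consequently, $\kappa^*(M)=\Omega(1/\mu)$ on an infeasible central path of some LP (1.1).*

*Proof.* Apply Lemma 3.3 with $V_k=U_k$ and the cycles $\gamma_{234},-\gamma_{134},\gamma_{124},-\gamma_{123}$. They sum to zero by (2.4), each cut is a bond, and $\tau=1$. One pair is primal-sensitive, and hence critical by Lemma 4.1. Theorem 3.2 and (2.3) give the LP. □

### 4.2. Series-Parallel Networks

For a diagonal matrix $W$ and matrices $A',A''$ with $k$ rows, we have

$$\det\begin{bmatrix}W&A''^T\\A'&0\end{bmatrix}=(-1)^k\sum_{|\mathcal S|=k}\det A'_{\mathcal S}\,\det A''_{\mathcal S}\prod_{j\notin\mathcal S}W_{jj},\tag{4.1}$$

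where $\mathcal S$ selects columns. This follows from the Cauchy–Binet formula when $W$ is nonsingular, and by continuity otherwise.

**Theorem 4.3.** *If $G$ has no $\mathcal K_4$ minor, there is a symmetric fixed formulation of order less than $3n$ with $\kappa^*(M)<18n$ at every iterate.*

*Proof.* Each block of $G$ arises from two parallel arcs by repeatedly subdividing or doubling an arc (Duffin, 1965). We build a description of its circulations along the way, choosing signs according to the orientations.

Start with the equation $u_1=\pm u_2$. When arc $e$ is subdivided, keep $u_e$ for one half and add a variable $u_{e'}$ with the equation $u_{e'}=\pm u_e$. When $e$ is replaced by parallel arcs $e',e''$, add the equation $u_e=\pm u_{e'}\pm u_{e''}$ and keep $u_e$ as an auxiliary variable.

Collecting all blocks gives a system $Au=0$ with fewer than $n$ equations and fewer than $2n$ variables. The matrix $A$ has full row rank, and restriction to the arc variables maps $\operatorname{Null}(A)$ bijectively onto $\mathcal N$. Hence

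$$M=\begin{bmatrix}\operatorname{diag}(D,0)&A^T\\A&0\end{bmatrix}$$

is nonsingular. It expresses the optimality conditions for minimizing $\frac12\Delta x^TD\Delta x-g^T\Delta x$ over $\mathcal N$. It is thus a symmetric fixed formulation, in which $\Phi=D$ and $C=B^T$ selects the arc variables.

Each added equation involves exactly one old variable, so the bipartite graph of the nonzeros of $A$ is a forest. Every minor of $A$ therefore has at most one nonzero term. For $M$, the summands in (4.1) are nonnegative and not all zero, and their signs depend only on the sign pattern. Thus $M$ is sign-nonsingular, and Lemma 2.4 applies. □

## 5. Analysis of the Nonsymmetric Formulations

Without symmetry, one may try to keep the primal-sensitive and dual-sensitive pairs apart. We show that this is possible for planar networks and impossible for $\mathcal K_6$.

### 5.1. Planar Networks

Draw $G$ in the plane with the root on the outer face. Let the columns of $N$ be the signed boundaries of the $n-m$ bounded faces. They form a basis of $\mathcal N$. Indeed, $N^T$ is the incidence matrix of the dual graph with the row of the outer face deleted.

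**Theorem 5.1.** *If $G$ is planar, the system*

$$M\Delta x=\begin{bmatrix}0\\N^Tg\end{bmatrix},\qquad M=\begin{bmatrix}J\\N^TD\end{bmatrix},\qquad g=X^{-1}h,$$

*is a fixed formulation of order $n$ with at most $4n$ nonzeros, and $\kappa^*(M)<6n$ at every iterate.*

*Proof.* The first block row gives $\Delta x=Nu$, and the second gives $N^TDNu=N^Tg$. Hence $M$ is nonsingular and $\Delta x=Pg$. Each arc meets two nodes and two faces, which bounds the number of nonzeros. By Lemma 2.4, it remains to show that $M$ is sign-nonsingular.

A nonzero term of $\det M$ assigns distinct incident arcs to the nonroot nodes and the bounded faces. Let $\mathcal S$ be the set of $m$ arcs assigned to nodes, and suppose that it contains a cycle. If $v$ nodes, $e$ arcs and $f$ faces lie strictly inside this cycle, Euler's formula gives $v+f=e+1$. Neither the root nor the outer face is among them. Each of these $v+f$ rows must receive an interior arc, since interior nodes meet no other arcs and the arcs of the cycle are assigned to nodes. This is impossible, so $\mathcal S$ is a spanning tree.

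The complement of $\mathcal S$ is then a spanning tree of the dual graph. In a rooted tree there is only one way to assign distinct incident arcs to the nonroot nodes. Thus each spanning tree $\mathcal S$ contributes exactly one term, $\pm\prod_{i\notin\mathcal S}D_{ii}$.

The sign of $\det M$ is the same for all positive $D$. Letting $D_{ii}\to0$ on $\mathcal S$, with $D_{ii}=1$ elsewhere, isolates the term of $\mathcal S$. All terms therefore have the same sign, and $M$ is sign-nonsingular. □

**Example 5.1.** Take $\mathcal K_4$ with arcs $12,13,23,14,24,34$, root $4$ and outer face $234$. Let $\mathcal I=\{12,13,23\}$ and $\omega_i=1$. Neither the primal nor the dual solution of the LP (2.3) is unique, and $K_3$ has a singular limit. Up to scalings and signs of rows, the matrix of Theorem 5.1 is

$$\begin{bmatrix}1&1&0&1&0&0\\-1&0&1&0&1&0\\0&-1&-1&0&0&1\\1&-1&1&0&0&0\\\mu^2&0&0&-1&1&0\\0&\mu^2&0&-1&0&1\end{bmatrix},$$

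which is nonsingular at $\mu=0$.

**Remark 1.** Theorems 4.3 and 5.1 hold for every positive diagonal $D$. They therefore cover convex quadratic costs with a diagonal Hessian $H$, upon taking $D=H+X^{-1}Z$.

**Remark 2.** The scaling behind Lemma 2.4 involves $M^{-1}$. An iterate-independent bound can also be obtained without it. The assignment scaling of Olschowka and Neumaier (1996) makes every entry at most one in modulus, and one term of the determinant equal to $\pm1$. In Theorem 5.1 the scaled determinant then has modulus at least one, which gives the crude bound $n^n$.

### 5.2. Networks with a $\mathcal K_6$ Minor

**Theorem 5.2.** *If $G$ has a $\mathcal K_6$ minor, every fixed formulation has a critical pair. Consequently, $\kappa^*(M)=\Omega(1/\mu)$ on an infeasible central path of some LP (1.1).*

*Proof.* Fix sets $U_1,\dots,U_6$ and selected arcs as in §2.4, and let $\beta^a$ be the cut of $U_a$. We consider only cycles of selected arcs and cuts of unions of the $U_a$. Suppose that none of these pairs is critical.

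*A coloring.* Let $A\subset\{1,\dots,6\}$ have two or three elements. Associate with $A$ the pairs $(\gamma_{bcd},\beta^a)$ with $a\in A$ and $b,c,d\notin A$. We claim that either none of them is primal-sensitive or none is dual-sensitive.

Otherwise there are associated pairs $(\gamma',\beta')$ and $(\gamma'',\beta'')$ and entries of $F$ with

$$(L_1\beta')_iF_{ij}(R_1\gamma')_j\ne0,\qquad (L_2\gamma'')_kF_{kl}(R_2\beta'')_l\ne0.$$

We seek a cycle $\gamma$ on which both linear forms $(R_1\gamma)_j$ and $(L_2\gamma)_k$ are nonzero. If neither $\gamma'$ nor $\gamma''$ qualifies, both forms are nonzero on $\gamma'\pm\gamma''$. The two triangles are then distinct, and they share a side because at most four indices lie outside $A$. For one choice of sign, $\gamma'\pm\gamma''$ is a cycle through four of the sets.

In the same way, $(L_1\beta)_i$ and $(R_2\beta)_l$ are both nonzero for one of $\beta=\beta'$, $\beta''$ or $\beta'+\beta''$. The last choice is needed only when $\beta'\ne\beta''$, and it is then a bond. The cycle stays in the sets indexed outside $A$, so its support avoids that of $\beta$. We have found a critical pair, and this contradiction proves the claim.

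Give $A$ the first color if none of its pairs is primal-sensitive, and the second color otherwise.

*A forbidden configuration.* Call four colored sets $A_1,\dots,A_4$ a *minimal cover* if their union is $\{1,\dots,6\}$ and each $A_k$ has an element $a_k$ lying in none of the other three. No minimal cover has a single color.

To see this, shrink the sets to a partition $A_k'\subseteq A_k$ and let $V_k=\bigcup_{a\in A_k'}U_a$. Let $\gamma_k$ be the triangle on $\{a_l:l\ne k\}$, signed as in (2.4). Lemma 3.3 applies with $\tau=\pm1$. The cut of $V_k$ is $\sum_{a\in A_k'}\beta^a$. If it forms a sensitive pair with $\gamma_k$, then by linearity so does some $\beta^a$ with $a\in A_k$. Hence one of the four sets has a primal-sensitive pair, and one has a dual-sensitive pair. Their colors differ.

*No such coloring exists.* At least eight of the fifteen two-element sets share a color, which we call red. We regard them as edges on six vertices.

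Suppose a vertex has four red edges, say $\{k,6\}$ for $k=1,\dots,4$. Each triple $\{k,5,6\}$ forms a minimal cover with the other three edges, so none of these four triples is red. But they form a minimal cover themselves, a contradiction.

Hence all red degrees are at most three, and some vertex $v$ has exactly three red neighbors $a,b,c$. Let $d,e$ be the remaining vertices. The edge $de$ is not red, because $va,vb,vc,de$ is a minimal cover. The edges $ad$ and $ae$ are not both red, because $ad,ae,vb,vc$ is a minimal cover. The same holds with $b$ or $c$ in place of $a$.

So the number $s$ of red edges between $\{a,b,c\}$ and $\{d,e\}$ is at most three, and at least $5-s$ red edges lie within $\{a,b,c\}$. The red degrees of $a,b,c$ sum to at least $3+s+2(5-s)\ge10$, whereas they sum to at most nine.

A critical pair therefore exists. Theorem 3.2 and (2.3) give the LP. □

The hypothesis is mild. Every simple graph with $t\ge6$ nodes and more than $4t-10$ edges has a $\mathcal K_6$ minor (Mader, 1968).

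### 5.3. The Complete Network on Five Nodes

The number six in Theorem 5.2 cannot be lowered, and planarity is not necessary for bounded conditioning.

**Theorem 5.3.** *If $G$ is an orientation of $\mathcal K_5$, there is a fixed formulation with $\kappa^*(M)$ bounded over all iterates.*

*Proof.* Let the columns of $N_1$ and $N_2$ be the triangles

$$N_1:\ 145,\ 245,\ 345,\ 124,\ 135,\ 234,\qquad N_2:\ 123,\ 124,\ 125,\ 134,\ 235,\ 345.$$

In each list, every triangle has an edge absent from the earlier ones. Both lists are therefore bases of the six-dimensional space $\mathcal N$. Writing $\Delta x=N_1u$ and $N_2^T\Delta z=0$ gives the fixed formulation

$$M=\begin{bmatrix}D^{-1}&N_1\\N_2^T&0\end{bmatrix}$$

in the unknowns $(\Delta z,u)$. Perturb its entries by relative amounts at most $\epsilon<1$, and expand the determinant by (4.1). Each $\mathcal S$ has six arcs. Its complement contains a triangle, is a four-cycle, or is a spanning tree.

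Every triangle occurs in one of the lists. In the first case, one of the two minors therefore has a zero row. Every set of four nodes contains three triangles from a single list. In the second case, three rows of one minor are therefore supported on the two diagonals of the four-cycle. In both cases the summand is zero for all perturbations.

In the third case the unperturbed summands are nonzero. They have a common sign, since $N_2$ is $N_1$ times a nonsingular matrix. These signs persist for some $\epsilon>0$ that is independent of $D$, and Lemma 2.4 applies. □

## 6. Other Paths and Other Formulations

The LP (2.3) need not be strictly feasible. When flow is allowed in both directions, the lower bounds also hold on a feasible central path.

**Corollary 6.1.** *Suppose that the reverse of every arc is also an arc. Then, in Theorems 4.2 and 5.2, the LP can be chosen strictly feasible in both primal and dual, with the path being its central path.*

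*Proof.* Number the nodes, and select in §2.4 only *forward* arcs, which lead from a lower to a higher number. In the resulting critical pair, each of $\gamma$ and $\beta$ has at least three nonzero entries, including both signs. Extend the support of $\gamma$ by forward arcs to a set $\mathcal I$ that avoids the bond, connects each of its two sides, and contains no other cycle. Then $\mathcal N[\mathcal I]$ is spanned by $\gamma$ and $\mathcal N^\perp[\mathcal A]$ by $\beta$.

Put $u_i=1/\omega_i$, and restrict $u>0$ to the subspace $\gamma^Tu=\beta^Tu=0$. The LP (2.3) is strictly feasible, because there is a positive circulation and a vector of $\mathcal N^\perp$ that is positive on all forward arcs. Its optimal sets in $x$ and $z$ are $\{\bar x+s\gamma\ge0\}$ and $\{\bar z+s\beta\ge0\}$. By the restriction on $u$, their analytic centers are $\bar x$ and $\bar z$. The central path converges to these centers (Roos, Terlaky and Vial, 1997), so it has type $(\mathcal I,\omega)$.

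It remains to verify (3.4) and (3.5) for almost every such $u$. Here $\psi$ equals (3.3), and $p$ and $q$ can still be varied independently. This gives (3.4).

On the subspace, no two coordinates $u_i$ are proportional. The functions $u_i^{-2}$ thus have distinct poles and are linearly independent. So are the functions $u_i^2$: after one coordinate is eliminated from each of the two constraints, the square of each eliminated coordinate has a cross term that occurs in no other square. This gives (3.5). □

One might also prepare several formulations and switch between them as the iterates evolve. In the worst case, exponentially many are needed.

**Corollary 6.2.** *Let $G$ consist of $k$ copies of $\mathcal K_6$ sharing one node, so that $n=15k$. For every list of fewer than $(1-2^{-15})^{-k}$ fixed formulations, there is a path on which all of them satisfy $\kappa^*(M)=\Omega(1/\mu)$.*

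*Proof.* By the proof of Theorem 5.2, each formulation has a critical pair supported in each copy. Choose $\mathcal I$ uniformly at random. Each of these $k$ pairs meets the hypothesis of Theorem 3.2 with probability at least $2^{-15}$, independently of the others. By the union bound, some $\mathcal I$ meets that hypothesis for every formulation in the list. Almost every $\omega$ then serves all of them. □

The lower bounds depend on the restrictions in Definition 2.2. They do not cover preconditioners that refactor a basis at each iteration, regularized equations, or matrices in which a ratio enters through a term of higher rank. For example, if $M$ is the matrix of Theorem 5.1, then $\left[\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right]$ is symmetric and can be scaled equally well. It uses each ratio twice, and so does not contradict Theorem 4.2.

## 7. Concluding Remarks

The bounded conditioning of the unreduced matrix on nondegenerate problems cannot be extended to all LPs by any fixed formulation. With optimal diagonal scaling, the best worst-case order is $1/\mu$, and the saddle-point matrix already attains it. For networks, symmetric fixed formulations avoid this growth exactly in the series-parallel case, while a sparse nonsymmetric one avoids it on every planar network.

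Our results concern the scaled matrix. We have not analyzed the errors incurred in undoing the scaling, and we have not quantified the constants in the lower bounds. It would be useful to have an inexpensive scaling that achieves a polynomial bound in Theorem 5.1. The classification of networks for nonsymmetric formulations also remains incomplete: among nonplanar networks with no $\mathcal K_6$ minor, we have settled only $\mathcal K_5$.
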